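# HOW MANY CONVEX PROGRAMS ARE NEEDED TO DISCRIMINATE TWO LINEARLY INSEPARABLE SETS?

Claude

*Autonomous unpublished manuscript*

Suppose that some plane in $R^n$ separates two point sets except for $t$ points. A list of convex programs, each depending continuously on the data, is fixed in advance. We ask that on every such data set, one of the programs be solvable and have only solutions that misclassify at most $r$ points. For bounded data in which the remaining points are separated with margin $\sigma$, the shortest such list is shown to have length
$$\binom{r+n}{n}\Big/\binom{r-t+n}{n},$$
up to a factor polynomial in $n$, $r$ and $\log(1/\sigma)$. The lower bound requires sufficiently many points and $\sigma\le(16n)^{-t-2}$, and counts the null solution as a failure. The upper bound is an existence result. In particular, misclassifying at most $c>1$ times the minimum number of points takes at least $(c/(c-1))^{n-o(n)}$ programs in the worst case, and polynomially many programs cannot guarantee a ratio of smaller order than $n/\log n$.

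KEY WORDS: Linear Programming, Pattern Recognition, Misclassification, Fixed Points

## 1 INTRODUCTION

Let the rows of $A\in R^{m\times n}$ and $B\in R^{k\times n}$ be the points of two sets $\mathcal A$ and $\mathcal B$, with repetitions allowed. Bennett and Mangasarian [2] proposed discriminating between the sets by the plane $wx=\gamma$ that solves
$$\min_{w,\gamma}\ \frac1m\|(-Aw+e\gamma+e)_+\|_1+\frac1k\|(Bw-e\gamma+e)_+\|_1 .\tag{1.1}$$
This single linear program separates the sets whenever that is possible. Unlike the programs of Smith [23] and Grinold [16], it always has a solution with $w\ne0$. In their experiments it also outperformed a method [18] that solves $2n$ linear programs.

We determine how far this approach can be taken, in terms of the number of misclassified points, by changing the weights, the error measure, the normalization or the number of programs. Throughout, $1\le t\le r<m+k$ and
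$$s:=r-t,\qquad \Gamma:=\binom{r+n}{n}\Big/\binom{s+n}{n}.\tag{1.2}$$
We consider convex programs that depend continuously on the data in the sense of Definition 2.1, and establish the following.

(i) Given any $L<n\Gamma/(r+n)$ programs for data with $m\ge L(r+1)$ and $k\ge(n+1)(r+1)$, there is a data set, separable except for $t$ points, on which they all fail. Each program has no solution, or has the null solution $(w,\gamma)=0$, or has a solution that puts more than $r$ points strictly on the wrong side.

(ii) For data in $[-1,1]^n$ that are separable with margin $\sigma$ except for $t$ points, there exist $\Gamma\cdot\mathrm{poly}(n,r,\log(1/\sigma))$ linear programs of which one always misclassifies at most $r$ points. The data in (i) are of this kind, with $\log(1/\sigma)=O(t\log n)$.

Earlier negative results treat one program with a prescribed form of objective. Rifkin, Pontil and Verri [21] showed that one added point can force $w=0$ in a support vector machine. Long and Servedio [17], Ben-David *et al* [1] and Daniely *et al* [13] gave lower bounds for sums of convex losses. For a single such sum the conclusion of [1] is stronger than ours. However, these results do not cover arbitrary data-dependent weights, objectives that couple the points, or the best of several programs. Our lower bound covers all three, places no limit on the size of a program, and uses no complexity assumption.

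Topological lower bounds for algorithms go back to Smale [22]. The closest such results known to us concern list replicability. Chase *et al* [10] and Blondal *et al* [4] characterized when bounded lists exist in the presence of errors. For separable data with a margin, the optimal list size for linear classifiers equals the dimension [5,6]. Chornomaz *et al* [11] used the Borsuk–Ulam theorem to bound the dimension of convex reformulations. We know of no earlier trade-off between the number of programs and the number of errors. On the positive side, $\Gamma$ is the expected number of trials of random sample consensus [14] with $n$-point samples from $r+n$ points containing $t$ outliers. Sampling also gives the ratio $O(n/\log n)$ of Berman and Karpinski [3] for linear equations.

Statement (i) is Theorem 2.7 in Section 2, and (ii) is Theorem 3.3 in Section 3. Section 4 compares the bounds and applies them to short lists.

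Our notation follows [2]. A vector of ones is $e$, the $i$th coordinate vector is $e^i$, and $x_+$ is the componentwise positive part. Inner products are written by juxtaposition, and $\|\cdot\|$ is the 2-norm. We put $d:=n+1$, $N:=m+k$ and $D:=(A,B)$, and call every $p=(w,\gamma)\in R^d$ a plane. The vectors $(A_i,-1)$ and $(-B_i,1)$ are listed as $x_1,\dots,x_N$. Point $i$ is *misclassified* by $p$ if $x_ip\le0$, and *strictly misclassified* if $x_ip<0$. The set of nonnegative integer vectors in $R^n$ with component sum $j$ is $\mathcal V_j$.

## 2 A LOWER BOUND ON THE NUMBER OF PROGRAMS

We first specify the programs. Slack variables are assumed to have been eliminated, as in (1.1).

DEFINITION 2.1. **(Stable Program)** *A stable program is a problem*
$$\min_p\ \{f(D,p)\mid g(D,p)\le0\},\tag{2.1}$$
*where $f$ and $g$ are real-valued, continuous in $(D,p)$ and convex in $p$, and the following holds. If $p$ is feasible for $D$ and $D^\nu\to D$, then for large $\nu$ there are points $q^\nu$, feasible for $D^\nu$, with $q^\nu\to p$.*

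A stable program may be infeasible or unbounded for some data, and its solution need not be unique.

EXAMPLE 2.2. **(Stable Programs)** The last condition is automatic when the constraints do not involve the data. This covers (1.1), Smith's program, soft-margin support vector machines and logistic regression, with any nonnegative weights that are continuous in $D$. It also covers each of the $2n$ programs of [18], which minimize $\max_i(-x_ip)$ subject to $-e\le w\le e$ and one equation $w_j=\pm1$.

Grinold's program has the same objective and the constraint $\sum_ix_ip=N$. It is stable because a feasible $p$ can be rescaled when the data move slightly. For the same reason, so is
$$\min_p\ \{\|p\|^2\mid x_ip\ge1,\ i\in S\}\tag{2.2}$$
for any fixed index set $S$. Finally, any continuous map $p(D)$ is the unique solution of the stable linear program $\min_p\|p-p(D)\|_1$.

DEFINITION 2.3. **(Number of Programs)** *For $0<\sigma\le1$, let $\mathcal D(t,\sigma)$ be the compact set of data with entries in $[-1,1]$ for which some $p$ with $\|p\|_1\le1$ has $x_ip\ge\sigma$ for all but at most $t$ indices. A program succeeds on $D$ if it has a solution and each of its solutions misclassifies at most $r$ points. Let $\Lambda=\Lambda(m,k,n,t,r,\sigma)$ be the least number of stable programs such that on every $D\in\mathcal D(t,\sigma)$ at least one succeeds.*

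It would be vacuous to ask only that some solution be good, since every plane solves the program with $f=g=0$.

The proof uses three lemmas. The first replaces a program by a continuous map.

LEMMA 2.4. *For a stable program and $\varepsilon>0$, the function*
$$\Phi_\varepsilon(D,p):=f(D,p)+\varepsilon\|p\|^2+\varepsilon^{-1}g(D,p)_+$$
*has a unique minimizer $p_\varepsilon(D)$, which is continuous in $D$. Let $\varepsilon_\nu\to0$, $D^\nu\to D$ and $p^\nu:=p_{\varepsilon_\nu}(D^\nu)$, and suppose that $p^*$ solves (2.1) at $D$.*

*(a) If $p^\nu\to\bar p$, then $\bar p$ solves (2.1) at $D$.*

*(b) If $\|p^\nu\|\to\infty$ and $p^\nu/\|p^\nu\|\to\bar p$, then $p^*+\tau\bar p$ solves (2.1) at $D$ for every $\tau\ge0$.*

Proof. Strong convexity gives existence and uniqueness. On any sphere centered at $p_\varepsilon(D)$, the function $\Phi_\varepsilon(D,\cdot)$ exceeds its value at the center. This persists for nearby data, whose minimizers therefore lie inside the sphere by convexity. Hence $p_\varepsilon$ is continuous.

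Take $q^\nu\to p^*$ feasible for $D^\nu$. Suppose that $y^\nu$ lies on the segment $[q^\nu,p^\nu]$ and $y^\nu\to y$. By convexity,
$$\Phi_{\varepsilon_\nu}(D^\nu,y^\nu)\le\Phi_{\varepsilon_\nu}(D^\nu,q^\nu)\to f(D,p^*).$$
It follows that $f(D,y)\le f(D,p^*)$ and $g(D^\nu,y^\nu)_+=O(\varepsilon_\nu)$. Thus $y$ is a solution. For (a) take $y^\nu=p^\nu$, and for (b) take $y^\nu=q^\nu+\tau(p^\nu-q^\nu)/\|p^\nu\|$. ∎

The second lemma is the source of the number $\Gamma$. Its proof uses the random-order argument for the set-pair inequality of Bollobás [7].

LEMMA 2.5. *If $z^1,\dots,z^L\in\mathcal V_r$ and $L<n\Gamma/(r+n)$, then some $v\in\mathcal V_t$ satisfies none of the inequalities $v\le z^l$.*

Proof. Give a vector $v\in\mathcal V_t$ with $j$ nonzero components the weight $1/\binom{s+j}{j}$. Fix $z\in\mathcal V_r$ and order the pairs $(i,a)$, $1\le a\le z_i$, uniformly at random. For $v\in\mathcal V_t$ with $v\le z$, put
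$$T_v:=\{(i,v_i)\mid v_i\ge1\},\qquad U_v:=\{(i,a)\mid v_i<a\le z_i\}.$$
These sets are disjoint and have sizes $j$ and $s$. The weight of $v$ is therefore the probability that all of $T_v$ precedes all of $U_v$.

Distinct $v,v'\le z$ in $\mathcal V_t$ each exceed the other in some component. Hence $T_v\cap U_{v'}$ and $T_{v'}\cap U_v$ are both nonempty, and the two events are incompatible. So the vectors $v\le z$ have total weight at most 1.

By Vandermonde's identity, the total weight of $\mathcal V_t$ is
$$\sum_{j\ge1}\frac{\binom nj\binom{t-1}{j-1}}{\binom{s+j}{j}}
=\sum_{j\ge1}\frac{\binom{s+n}{n-j}\binom{t-1}{j-1}}{\binom{s+n}{n}}
=\frac{\binom{r+n-1}{n-1}}{\binom{s+n}{n}}=\frac{n\Gamma}{r+n}>L.\qquad∎$$

Put $Q:=16n$. The set $\mathcal B$ will consist of the origin and the *axis points*
$$Q^{-j}e^i,\qquad 1\le i\le n,\quad 1\le j\le r+1.\tag{2.3}$$
As in the stretched grids of Bukh, Matoušek and Nivasch [8], the geometric spacing turns convexity into componentwise comparison. The next lemma chooses, continuously in $u$, a point of $\mathcal A$ to be used against the plane $ux=1$.

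LEMMA 2.6. *Let $\alpha:=Q^{-r-1}/(4n)$. There is a continuous map $a:R^n\to[\alpha,1]^n$ such that for each $u$:*

*(a) either $a(u)u\le\frac12$, or at least $r+1$ axis points $b$ have $bu>2$;*

*(b) some $z\in\mathcal V_r$ has $a_i(u)\ge Q^{-z_i-1}/(4n)$ for all $i$.*

Proof. Put $\hat u_i:=\max\{1,u_i\}$ and
$$\theta:=\min\Big\{1,\ \max_{z\in\mathcal V_r}\min_i\frac{2Q^{z_i+1}}{\hat u_i}\Big\},\qquad a_i(u):=\frac1{2n\max\{1,\theta\hat u_i\}}.$$
This map is continuous. A maximizing $z$ has $1\le\max\{1,\theta\hat u_i\}\le2Q^{z_i+1}$, which gives (b) and the stated range.

For (a), let $z_i$ be the number of axis points $b$ on the $i$th axis with $bu>2$, and suppose that $\sum_iz_i\le r$. Then $\hat u_i\le2Q^{z_i+1}$ for all $i$. This remains true when $z$ is increased to a member of $\mathcal V_r$. Hence $\theta=1$ and $a(u)u\le a(u)\hat u=\frac12$. ∎

Moving a point of $\mathcal A$ changes the solutions of all the programs. We therefore place the points simultaneously, at a fixed point.

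THEOREM 2.7. **(Simultaneous failure of $L$ programs)** *Let*
$$1\le L<\frac{n\Gamma}{r+n},\qquad m\ge L(r+1),\qquad k\ge(n+1)(r+1),\qquad\sigma\le(16n)^{-t-2}.$$
*For any $L$ stable programs there is a $D\in\mathcal D(t,\sigma)$, with $\mathcal A$ and $\mathcal B$ disjoint, with the following property. Each program that is solvable at $D$ has a solution that either is null or strictly misclassifies more than $r$ points.*

Proof. Let $B$ consist of the axis points and $k-n(r+1)\ge r+1$ copies of the origin. For $a^1,\dots,a^L\in[\alpha,1]^n$, let $A$ consist of $r+1$ copies of each $a^l$, with any remaining rows equal to $a^1$. The condition on $L$ forces $n\ge2$. Thus every point of $\mathcal B$ has a zero component, and the two sets are disjoint.

Fix $\varepsilon>0$. Let $(w^l,\gamma^l)$ be the plane that Lemma 2.4 assigns to program $l$ at these data, and put $u^l:=w^l/\max\{\gamma^l,\varepsilon\}$. The map
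$$(a^1,\dots,a^L)\mapsto(a(u^1),\dots,a(u^L))$$
takes $[\alpha,1]^{nL}$ continuously into itself. By Brouwer's theorem it has a fixed point. Let $D_\varepsilon$ be the corresponding data.

We claim that $D_\varepsilon\in\mathcal D(t,\sigma)$. Let $z^l$ be given by Lemma 2.6(b) for $u^l$, and let $v$ be given by Lemma 2.5. Consider the plane
$$w_i=\tfrac12Q^{v_i+1},\qquad\gamma=1.\tag{2.4}$$
The origin and the axis points $Q^{-j}e^i$ with $j>v_i$ satisfy $bw\le\frac12$. This leaves $t$ points of $\mathcal B$. For each $l$ there is an $i$ with $v_i\ge z^l_i+1$, so
$$a^lw\ge a^l_iw_i\ge\frac{Q^{-z^l_i-1}}{4n}\cdot\frac{Q^{z_i^l+2}}2=2.$$
Thus $x_ip\ge\frac12$ for all but $t$ indices. The 1-norm of (2.4) is at most $\frac12nQ^{t+1}+1\le\frac12Q^{t+2}$, which proves the claim.

Now choose $\varepsilon_\nu\to0$ so that $D_{\varepsilon_\nu}$ converges to some $D\in\mathcal D(t,\sigma)$. Pass to a subsequence along which, for each $l$, the same alternative of Lemma 2.6(a) holds, with the same axis points. We may also assume that $(w^l,\gamma^l)$ either converges or tends to infinity in a convergent direction.

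Fix $l$, and let $\bar p=(\bar w,\bar\gamma)$ be this limit or limiting direction. With $a^l$ now denoting the point of $D$, Lemma 2.6(a) gives
$$a^l\bar w\le\tfrac12\bar\gamma_+,\qquad\text{or}\qquad b\bar w\ge2\bar\gamma_+\ \text{ for $r+1$ axis points } b.\tag{2.5}$$
If $\bar p\ne0$, it strictly misclassifies at least $r+1$ points:

- If $\bar\gamma>0$, these are the copies of $a^l$ or the axis points in (2.5).
- If $\bar\gamma<0$, they are the copies of the origin.
- If $\bar\gamma=0$ and some $\bar w_i>0$, they are the axis points on the $i$th axis.
- If $\bar\gamma=0$ and $0\ne\bar w\le0$, they are the copies of $a^l$.

Suppose that program $l$ has a solution $p^*$ at $D$. In the convergent case, $\bar p$ is the required solution by Lemma 2.4(a). In the other case $\bar p\ne0$, and Lemma 2.4(b) provides the solutions $p^*+\tau\bar p$. For large $\tau$ these strictly misclassify every point that $\bar p$ does. ∎

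REMARK 2.8. Theorem 2.7 is a worst-case statement about a list fixed before the data. It does not assert that the bad data have positive measure, and it does not bound the success probability of a list drawn at random afterwards. If the programs are continuous maps that never return the null plane, then the failure persists near $D$, as does the existence of a plane with at most $t$ errors. In that case the points may be taken distinct and in general position.

## 3 A MATCHING UPPER BOUND

We again need preliminary results. The first will show that any distribution of planes with $t$ errors has a plane with $r$ errors lying fairly deep inside it. Its proof uses the technique of counting bases found in Clarkson [12], Gärtner and Welzl [15], and Campi and Garatti [9]. Put
$$\delta_0:=\frac{\binom{s+d}{d}}{(r+d+1)\binom{r+d}{d}}.\tag{3.1}$$

LEMMA 3.1. *Let $\beta\in R$, and let $\mu$ be a finitely supported probability measure on $R^d$. Suppose that each $v$ in its support has $x_iv\ge\beta$ for all but at most $t$ indices. Let $K$ be a compact convex set that meets every polyhedron $P$ with $\mu(P)\ge\delta_0$. Then some $p\in K$ has $x_ip\ge\beta$ for all but at most $r$ indices.*

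Proof. Fix $\varepsilon>0$. The function $F(p):=\mathrm{dist}(p,K)^2+\varepsilon\|p\|^2$ is differentiable and strongly convex. Take numbers $\beta_i\in(\beta-\varepsilon,\beta)$. For each index set $I$, possibly empty, whose vectors $x_i$ are linearly independent, let $p^I$ minimize $F$ subject to $x_ip=\beta_i$, $i\in I$. Since $p^I$ does not depend on $\beta_j$ for $j\notin I$, almost every choice of the $\beta_i$ satisfies
$$x_jp^I\ne\beta_j\quad\text{for all such $I$ and all } j\notin I.\tag{3.2}$$
Fix such a choice. Call $I$ a *basis* if $\nabla F(p^I)=\sum_{i\in I}\lambda_ix_i$ with all $\lambda_i>0$. Put
$$V(I):=\{j\mid x_jp^I<\beta_j\},\qquad P_S:=\{p\mid x_ip\ge\beta_i,\ i\in S\}.$$

Suppose that a basis $I$ has $I\subset S$ and $S\cap V(I)=\emptyset$. By the Karush–Kuhn–Tucker conditions, $p^I$ is the minimizer of $F$ on $P_S$. By (3.2), $I$ is the set of constraints active there. So each $S$ has at most one such basis. If $P_S\ne\emptyset$ it has one, by the same conditions and Carathéodory's theorem for cones.

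Let $S$ omit each index independently with probability $y\in(0,1)$. The preceding paragraph gives
$$\sum_{I}(1-y)^{|I|}y^{|V(I)|}\le1,\tag{3.3}$$
where this and the following sums run over bases. For $v$ in the support of $\mu$, let $G:=\{i\mid x_iv\ge\beta_i\}$. At most $t$ indices lie outside $G$, and every $S\subset G$ has $P_S\ne\emptyset$. Sampling from $G$ alone and dividing by $(1-y)^d$, we obtain
$$\sum_{I\subset G}y^{|V(I)\cap G|}(1-y)^{-(d-|I|)}=(1-y)^{-d}.\tag{3.4}$$

Since $|I|\le d$, every term of (3.4) is a power series in $y$ with nonnegative coefficients. Terms with $|V(I)\cap G|>s$ contribute nothing in degrees up to $s$. The other terms therefore sum to at least
$$\sum_{j=0}^s\binom{j+d-1}{d-1}y^j\ge\binom{s+d}{d}y^s.$$
Their bases have $v\in P_I$ and $|V(I)|\le|V(I)\cap G|+t\le r$. Hence
$$\sum_{I:\ |V(I)|\le r,\ v\in P_I}(1-y)^{|I|}y^{|V(I)|}\ge\binom{s+d}{d}(1-y)^dy^r.\tag{3.5}$$

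The integral of the right side over $(0,1)$ is $\delta_0$, so we can fix $y$ where it is at least $\delta_0$. Average (3.5) over $v$ with respect to $\mu$ and compare with (3.3). Some basis then has $|V(I)|\le r$ and $\mu(P_I)\ge\delta_0$.

This $P_I$ meets $K$, and $p^I$ minimizes $F$ on it. Thus $\mathrm{dist}(p^I,K)^2\le\varepsilon\max_{p\in K}\|p\|^2$. Also $x_ip^I\ge\beta-\varepsilon$ for all but at most $r$ indices. Any accumulation point as $\varepsilon\to0$ is the required $p$. ∎

The second lemma selects planes continuously. It combines the exponential shifts of Miller, Peng and Xu [19] with Milnor's device for sorting the members of a cover into disjoint families (see [20]).

LEMMA 3.2. *Let $Z$ be a finite set of planes with $\ln|Z|\le\ell$, and let $h:=\ell+3$. For $D\in\mathcal D(t,\sigma)$, let $\Psi_D:Z\to[0,1]$ be continuous in $D$ and have minimum value 0. Suppose that each $\Psi_D$ is uniformly within $1/h$ of one of at most $\exp(E)$ fixed functions. Then there are $L=\lceil21(E+1)\rceil$ continuous maps $p^l:\mathcal D(t,\sigma)\to R^d$ such that, for every $D$, some $p^l(D)$ is a positive multiple of a $z\in Z$ with $\Psi_D(z)<1$.*

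Proof. Let $\xi_z$, $z\in Z$, be independent exponential variables of mean 1. The probability that some $\xi_z$ exceeds $\ell+1$ is at most $\exp(-1)$.

For one of the fixed functions $\hat\Psi$, consider the scores $\xi_z-h\hat\Psi(z)$. We bound the probability that more than $L$ scores are within 3 of the largest, assuming as we may that $|Z|>L$. Condition on which $L$ scores are largest and on the values of all the others. Let $\tau$ be the largest of those other values. The top $L$ scores are then independent, each conditioned to exceed $\tau$, and the event requires all of them to be at most $\tau+3$. By the memoryless property, this has probability at most
$$(1-\exp(-3))^L\le\exp(-E-1).$$
Since $2\exp(-1)<1$, we can fix numbers $\xi_z\in[0,\ell+1]$ for which the event occurs for no $\hat\Psi$.

Define
$$\rho_z(D):=\xi_z-h\Psi_D(z),\qquad\phi_z(D):=\big(\rho_z(D)-\max_{z'}\rho_{z'}(D)+1\big)_+ .$$
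The maximum is nonnegative, so $\phi_z(D)>0$ implies $h\Psi_D(z)<\ell+2$, and hence $\Psi_D(z)<1$. It also implies that the score of $z$ under the approximating $\hat\Psi$ is within 3 of the largest. Thus between 1 and $L$ of the numbers $\phi_z(D)$ are positive.

Fix an element $z_T$ of each nonempty $T\subset Z$, and put
$$p^l(D):=\sum_{|T|=l}\Big(\min_{z\in T}\phi_z(D)-\max_{z\notin T}\phi_z(D)\Big)_+z_T,\qquad 1\le l\le L,$$
where an empty maximum is 0. These maps are continuous. For $T=\{z\mid\phi_z(D)>0\}$ and $l=|T|$, the coefficient belonging to $T$ is positive and all others vanish. ∎

It remains to construct $\Psi_D$. The point is that only a bounded number of data points can be misclassified by deep planes. Consequently $\Psi_D$ has a short approximate description, however large $N$ is.

THEOREM 3.3. **(A sufficient number of linear programs)** *There is an absolute constant $C$ such that for all $m,k,n$, all $1\le t\le r<N$ and all $0<\sigma\le1$,*
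$$\Lambda\le C\,\Gamma\,\big[n(r+n)\ln(24/\sigma)\big]^4.$$
*The programs may be taken to be linear programs with unique solutions.*

Proof. Put $\eta:=\sigma/8$, $\ell:=d\ln(3/\eta)$, $h:=\ell+3$ and $\delta:=\delta_0/(d+1)$. By (1.2) and (3.1),
$$1/\delta=O\big((r+n)^2\Gamma\big).\tag{3.6}$$
Let $Z$ be an $\eta$-net of the unit 1-norm ball of $R^d$, and $X$ an $\eta$-net of the unit $\infty$-norm ball, each contained in its ball and taken in its own norm. By the usual volume bound, both can be chosen with at most $\exp(\ell)$ elements.

*Construction of $\Psi_D$.* For $v\in Z$, let $\tau_D(v)$ be the $(t+1)$st smallest of the numbers $x_iv$. For $D\in\mathcal D(t,\sigma)$, some $v\in Z$ has $\tau_D(v)\ge7\eta$. So there is a probability measure $\mu_D$ on $Z$ proportional to $(\tau_D(v)-6\eta)_+$, and it is continuous in $D$. Each $v$ in its support has $x_iv>6\eta$ for all but at most $t$ indices. For $x\in X$ and $z\in Z$, define
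$$\begin{aligned}
\omega_D(x)&:=\mu_D\{v\mid xv<5\eta\},\\
\Delta_D(z)&:=\min\big(\{\delta\}\cup\{\omega_D(x)\mid x\in X,\ xz\le2\eta\}\big),\\
\kappa_D(z)&:=\sum_{i=1}^N\min\{1,(1-x_iz/\eta)_+\},\\
\Psi_D(z)&:=\min\big\{1,\ \max\{2-2\Delta_D(z)/\delta,\ \kappa_D(z)-r\}\big\}.
\end{aligned}$$
Here $\Delta_D$ is a truncated form of Tukey's halfspace depth, and $\kappa_D$ bounds the number of misclassified points from above. All four functions are continuous in $D$, and $0\le\Psi_D\le1$. If $\Psi_D(z)<1$, then $\kappa_D(z)<r+1$, so $z$ misclassifies at most $r$ points.

*The minimum of $\Psi_D$ is zero.* Let $K$ be the intersection of the unit 1-norm ball with the halfspaces $\{p\mid xp\ge5\eta\}$ for which $x\in X$ and $\omega_D(x)<\delta$. The ball has $\mu_D$-measure 1, and the complement of each halfspace has measure less than $\delta$.

Let $P$ be a polyhedron with $\mu_D(P)\ge\delta_0=(d+1)\delta$. Then $P$, the ball and any $d+1$ or fewer of the halfspaces have a common point. By Helly's theorem, $P$ meets $K$. Lemma 3.1 now gives $p\in K$ with $x_ip\ge6\eta$ for all but at most $r$ indices.

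Take $z\in Z$ within $\eta$ of $p$. Then $\kappa_D(z)\le r$. Moreover $xz\ge4\eta$ whenever $\omega_D(x)<\delta$, so $\Delta_D(z)=\delta$. Hence $\Psi_D(z)=0$.

*Approximation of $\Delta_D$.* Draw $M:=\lceil12(\ell+1)h^2/\delta\rceil$ independent planes from $\mu_D$, and let $\hat\omega$ be the empirical version of $\omega_D$. For each $x\in X$,
$$\Pr\Big[\,\big|\min\{\hat\omega(x),\delta\}-\min\{\omega_D(x),\delta\}\big|>\frac\delta{2h}\Big]\le2\exp\Big(-\frac{\delta M}{12h^2}\Big)\le2\exp(-\ell-1).$$
This is Bernstein's inequality when $\omega_D(x)\le\delta$, and follows from the case $\omega_D(x)=\delta$ by monotonicity otherwise. By a union bound, some list of $M$ elements of $Z$ determines $2\Delta_D/\delta$ uniformly to within $1/h$. The logarithm of the number of such lists is at most $\ell M=O(\ell^4/\delta)$.

*Approximation of $\kappa_D$.* Choose $\hat x_i\in X$ within $\eta$ of $x_i$, and call $i$ *heavy* if $\omega_D(\hat x_i)>\delta/2$. Since $\hat x_iv<5\eta$ implies $x_iv<6\eta$, we have $\sum_i\omega_D(\hat x_i)\le t$. So at most $2t/\delta$ indices are heavy.

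Restricting the sum $\kappa_D$ to heavy indices does not change $\Psi_D$. Indeed, if $\Delta_D(z)\le\delta/2$, then $\Psi_D(z)=1$ either way. If $\Delta_D(z)>\delta/2$, then every nonzero term has $x_iz<\eta$. This gives $\hat x_iz<2\eta$ and $\omega_D(\hat x_i)\ge\Delta_D(z)$, so $i$ is heavy.

Round each heavy $x_i$ to a fixed net of the unit $\infty$-norm ball of radius $\eta':=\eta\delta/(2th)$. The restricted sum changes by at most $1/h$. Since $\Gamma\le2^{r+n}$, (3.6) gives $\ln(1/\delta)=O(r+n)$. The logarithm of the number of possible rounded lists is therefore at most
$$\frac{2t}\delta\big(1+d\ln(3/\eta')\big)=O\big((r+n)^2\ell^2/\delta\big).$$

*Conclusion.* The two lists together determine $\Psi_D$ uniformly to within $1/h$. By (3.6), Lemma 3.2 applies with $E=O((r+n)^4\ell^4\Gamma)$. Extend its maps $p^l$ continuously to all data by Tietze's theorem, and take the programs $\min_p\|p-p^l(D)\|_1$. ∎

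We do not claim that the coefficients of these programs can be computed efficiently.

## 4 COMPARISON OF THE BOUNDS

Theorems 2.7 and 3.3 together give our main conclusion.

THEOREM 4.1. **(The number of programs)** *If $k\ge(n+1)(r+1)$, $m\ge(r+1)\Gamma$ and $\sigma\le(16n)^{-t-2}$, then*
$$\frac n{r+n}\,\Gamma\ \le\ \Lambda\ \le\ C\,\Gamma\,\big[n(r+n)\ln(24/\sigma)\big]^4.\tag{4.1}$$
*In particular, fix $c>1$ and take $t=n^2$, $r=\lfloor ct\rfloor$ and $\sigma=(16n)^{-t-2}$, with $m$ and $k$ as above. Then*
$$\ln\Lambda=n\ln\frac c{c-1}+O(\ln n).\tag{4.2}$$

Proof. The null plane misclassifies all $N>r$ points, so none of the programs in Theorem 2.7 succeeds on the data constructed there. With Theorem 3.3 this gives (4.1). For (4.2), write $\Gamma=\prod_{i=1}^n\frac{r+i}{s+i}$. Each factor equals $\frac c{c-1}(1+O(1/n))$. ∎

Thus coming within twice the minimum number of errors takes $2^{n-o(n)}$ programs. Short lists already fail on small data sets.

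COROLLARY 4.2. **(Short lists)** *Let $1\le L<2^{\lfloor n/2\rfloor}$, $m\ge L(n/2+1)$ and $k\ge(n+1)(n/2+1)$. For any $L$ stable programs there are data, separable except for at most $\lfloor\log_2L\rfloor+1$ points, on which each solvable program has a solution that is null or strictly misclassifies more than $n/2$ points.*

Proof. Take $t=\lfloor\log_2L\rfloor+1$ and $r=\lfloor n/2\rfloor\ge t$. Since $\Gamma=\prod_{j=s+1}^r(1+n/j)$,
$$\frac{n\Gamma}{r+n}=\frac nr\prod_{j=s+1}^{r-1}\Big(1+\frac nj\Big)\ge2^t>L.$$
Now apply Theorem 2.7. ∎

For $n\ge10$ this applies to the $2n$ programs of [18], and to any other $2n$ stable programs. They all fail on a set of $O(n^2)$ points that is separable except for $\log_2n+2$ of them. More generally, polynomially many stable programs cannot guarantee a ratio of smaller order than $n/\log n$.

When $r=t$ we have $\Gamma=\binom{t+n}n$, and the lower bound is nearly attained by (1.1) itself, without a margin assumption. For a separable subset $S$ containing points of both sets, the least-norm solution of (1.1) on $S$ is the solution of (2.2). The standard random construction of cover-free families supplies suitable subsets.

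PROPOSITION 4.3. *There are $\lceil(t+d+1)^2\binom{t+d}{d}\ln(N+1)\rceil$ fixed sets $S$ with the following property. Whenever some plane misclassifies at most $t$ points, so does the solution of (2.2) for one of these sets.*

Proof. Choose $q\in(0,1)$ with $q^d(1-q)^t\ge1/\big((t+d+1)\binom{t+d}d\big)$, the mean of the left side over $(0,1)$. Form each set by including every index independently with probability $q$. There are at most $(N+1)^{t+d}$ disjoint pairs $(I,J)$ with $|I|\le d$ and $|J|\le t$. For each pair, the probability that no set contains $I$ and avoids $J$ is at most $(N+1)^{-t-d-1}$. Hence some choice of the sets serves every pair.

Let $J$ be the set of points misclassified by the given plane. Then (2.2) is feasible for the complement of $J$. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, its solution is determined by a set $I$ of at most $d$ constraints. Every $S$ that contains $I$ and avoids $J$ has the same solution. ∎

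## 5 CONCLUSIONS

A suitable choice of weights ensures that the null solution is never the only solution of (1.1). We have shown that no choice of weights, convex error measure or normalization within Definition 2.1 can give a constant-factor guarantee on the number of misclassified points, unless exponentially many programs are solved. For sufficiently large bounded data sets with a small prescribed margin, the number required is the binomial ratio (1.2), up to a polynomial factor. We leave open whether the logarithmic dependence on the margin can be removed from Theorem 3.3, and whether explicit programs attain that bound when $r>t$.
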